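# Isometries for compressive frequency estimation: a proof by counting dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ramasamy, Venkateswaran and Madhow showed that $O(\log N)$ random projections, with i.i.d. weights from $\{\pm1,\pm j\}/\sqrt M$, approximately preserve distances between windowed sinusoids of length $N$ with separated frequencies. We give a short, self-contained proof that uses no covering, union bound, singular value estimate or algebraic geometry. The $p$th powers of all the distortions lie in a space of random variables of dimension at most $16^pN^2$, so the Cauchy–Schwarz inequality reduces the worst distortion to that of a fixed vector. For distortion $\epsilon$ and failure probability $\rho$, we find that $M\ge512\,\epsilon^{-2}\lceil\ln(2N^2/\rho)\rceil$ suffices, for every window and with no frequency separation. Isometry for tangent planes follows by continuity. For the same matrices and $\epsilon<1$, a finer count shows that $O(\epsilon^{-2}(K\log(eN/K)+\log(1/\rho)))$ projections suffice for mixtures of $K\le N$ sinusoids.**

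## I. Introduction

Estimation in additive white Gaussian noise (AWGN) is governed by the Euclidean geometry of the signal set. A random projection that nearly preserves this geometry also nearly preserves the Cramér-Rao lower bound (CRLB), apart from a loss in signal-to-noise ratio [1]. Showing that it preserves the norm of one fixed vector is easy. The work lies in treating a continuum of vectors at once.

Frequency estimation shows where the difficulty arises. The vectors of interest are differences $g_1\mathbf x(\omega_1)-g_2\mathbf x(\omega_2)$ of two sinusoids, whose terms may almost cancel. A small change in frequency can then cause a large relative change in the difference. The main theorem of [1] (Theorem 2 there) assumes $|\omega_1-\omega_2|>\delta/N^{1.5}$, and gives an $\epsilon$-isometry for these differences with high probability when

$$M=O\left(\epsilon^{-2}\log\left(N\epsilon^{-1}\delta^{-1}\zeta_h^{-1}\right)\right).\tag{1}$$

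Here $\zeta_h$ is a constant determined by the window.

Our proof runs as follows. We regard the distortion of each vector as a random variable, raise it to a power $p$ of order $\log N$, and bound the dimension of the span of these powers by counting the terms of a trigonometric polynomial. Cancellation is harmless, because the small denominator is a nonrandom scalar and so does not affect the span. Expanding in an orthonormal basis then bounds all distortions together. This gives the theorem of [1] with explicit constants, without the separation hypothesis, and without $\epsilon$, $\delta$ or $\zeta_h$ in the logarithm.

**Related Work:** The argument in [1] follows the covering proofs of [3], [4]. It grids the frequencies, places a net in the span of each pair of grid sinusoids, and leaves the grid by means of a bound on a smallest singular value. A second covering handles tangent planes. The journal version [2] removes the separation for a pair of sinusoids by joining the separated and local regimes. It also treats mixtures, with a bound that depends on their separation.

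The closest result, and the simplest earlier route we know, is due to Zhang and Kileel [5, Theorem 2.7], who embed images of polynomial maps. Apply it, with a fixed-vector tail bound, to $(g_1,g_2,z_1,z_2)\mapsto(h_n(g_1z_1^n-g_2z_2^n))_n$. This already gives the order of our Theorem 1, so our contribution to that theorem is the proof. Their argument passes to the Zariski closure of the normalized image, bounds its degree using Bézout's theorem, and takes a union bound over a norming set. That set comes from Altschuler and Parrilo [6], who combine a Hilbert function bound, Fekete points and powers of polynomials. Of these steps, we keep only the taking of powers.

Lemma 1 below is classical. Applying it to powers is the device by which Latała and Nayar compare weak and strong moments [7, Proposition 6(a),(b)]. An earlier, related use of powers appears in Barvinok [8]. The bound in [7] is in terms of the ambient dimension, and would give no compression here. What we add is the observation that, for sinusoids, the powers of the *normalized* distortions span a small space that can be read off directly. Lemma 2 is a standard Johnson–Lindenstrauss estimate in the style of Achlioptas [9], and all the embedding proofs above need an estimate of this kind. We prove both lemmas.

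## II. Moment bounds for compressive measurements

Throughout, $\boldsymbol A$ is an $M\times N$ matrix with independent entries, uniform on $\{\pm1/\sqrt M,\pm j/\sqrt M\}$, where $j^2=-1$. A random variable means a complex function of $\boldsymbol A$. Since $\boldsymbol A$ takes finitely many values, all expectations are finite sums.

**Definition 1.** ***Distortion:*** *For nonzero $\mathbf v\in\mathbb C^N$, set*

$$Q(\mathbf v)=\frac{\|\boldsymbol A\mathbf v\|^2}{\|\mathbf v\|^2}-1=\frac{\mathbf v^H\boldsymbol B\mathbf v}{\|\mathbf v\|^2},\qquad \boldsymbol B=\boldsymbol A^H\boldsymbol A-\mathbb I_N.$$

The first lemma exchanges a supremum and an expectation at the cost of a dimension.

**Lemma 1.** *If a nonempty family $\{F_s\}$ of random variables lies in a linear space of dimension at most $D$, then*

$$\mathbb E\sup_s|F_s|^2\le D\,\sup_s\mathbb E|F_s|^2.$$

*Proof:* Choose a basis $\{\xi_i\}$ of the space that is orthonormal for the inner product $\mathbb E[\xi\bar\eta]$. Write $F_s=\sum_ic_i(s)\xi_i$ with nonrandom coefficients, so that $\sum_i|c_i(s)|^2=\mathbb E|F_s|^2$. By Cauchy–Schwarz,

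$$|F_s|^2\le\left(\mathbb E|F_s|^2\right)\sum_i|\xi_i|^2.$$

Take the supremum over $s$, and then use $\mathbb E\sum_i|\xi_i|^2\le D$. ∎

The second lemma concerns one fixed vector.

**Lemma 2.** *For every nonzero $\mathbf v$ and every integer $p\ge1$,*

$$\mathbb E\,Q(\mathbf v)^{2p}\le2e^{-p}\mu^p,\qquad \mu=\max\left\{\frac{32p}{M},\frac{64p^2}{M^2}\right\}.$$

*Proof:* Assume $\|\mathbf v\|=1$. Then $Q+1$ is the average of $M$ independent copies of $Y=|\sum_na_nv_n|^2$, where the $a_n$ are independent and uniform on $\{\pm1,\pm j\}$. Clearly $\mathbb EY=1$.

By the symmetry $a_n\mapsto-a_n$, a term in the expansion of $Y^k$ has mean zero unless its $2k$ indices can be matched in equal pairs. For each matching, the absolute values of the corresponding terms sum to $\|\mathbf v\|^{2k}=1$. Hence $\mathbb EY^k\le(2k-1)!!\le2^kk!$. For real $\lambda$ with $|\lambda|\le1/4$, this gives

$$\mathbb Ee^{\lambda Y}\le1+\lambda+\sum_{k\ge2}(2|\lambda|)^k\le1+\lambda+8\lambda^2\le e^{\lambda+8\lambda^2}.$$

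By independence, $\mathbb Ee^{\lambda MQ}\le e^{8M\lambda^2}$. Apply the elementary bound $u^{2p}\le(2p/e)^{2p}(e^u+e^{-u})$ at $u=\lambda MQ$ to get

$$\mathbb EQ^{2p}\le2\left(\frac{2p}{e\lambda M}\right)^{2p}e^{8M\lambda^2}.$$

Choose $\lambda^2=\min\{p/(8M),1/16\}$. Then $8M\lambda^2\le p$ and $(2p/(\lambda M))^2=\mu$. ∎

## III. Isometries for the frequency estimation problem

Fix any window $h_0,\dots,h_{N-1}\in\mathbb C$, not identically zero, and let $\mathbf x(\omega)\in\mathbb C^N$ have entries $h_ne^{j\omega n}$ for $0\le n<N$. Define

$$\mathcal H=\{g_1\mathbf x(\omega_1)-g_2\mathbf x(\omega_2):\ g_1,g_2\in\mathbb C,\ \omega_1,\omega_2\in\mathbb R\}\setminus\{\mathbf 0\}.$$

The zero vector is excluded only so that the ratios below are defined.

### A. Isometry for pairs of sinusoids

**Theorem 1.** *Let $\epsilon>0$ and $0<\rho<1$, and suppose that*

$$M\ge512\,\epsilon^{-2}\left\lceil\ln(2N^2/\rho)\right\rceil.\tag{2}$$

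*Then, with probability at least $1-\rho$,*

$$\left|\frac{\|\boldsymbol A\mathbf v\|}{\|\mathbf v\|}-1\right|<\epsilon\tag{3}$$

*holds simultaneously for all $\mathbf v\in\mathcal H$.*

*Proof:* Put $p=\lceil\ln(2N^2/\rho)\rceil$ and $t=\max\{\epsilon,\epsilon^2\}$. For $\mathbf v=g_1\mathbf x(\omega_1)-g_2\mathbf x(\omega_2)$, we have

$$\mathbf v^H\boldsymbol B\mathbf v=\sum_{k,l=1}^2(-1)^{k+l}\,\bar g_kg_l\sum_{m,n=0}^{N-1}\bar h_mB_{mn}h_n\,e^{j(n\omega_l-m\omega_k)}.$$

Raising this to the $p$th power and collecting terms gives

$$(\mathbf v^H\boldsymbol B\mathbf v)^p=\sum_{G,a,b}C_{G,a,b}\;G(g_1,g_2)\,e^{j(a\omega_1+b\omega_2)}.\tag{4}$$

Here $G$ runs over the products of $p$ factors of the form $\bar g_kg_l$, and $a,b$ run over the integers of absolute value less than $pN$. The random variables $C_{G,a,b}$ do not depend on the gains or the frequencies. Since $2p\le2^p$, their number is at most

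$$4^p(2pN)^2\le16^pN^2.$$

Dividing (4) by the nonrandom number $\|\mathbf v\|^{2p}$ shows that every $Q(\mathbf v)^p$ with $\mathbf v\in\mathcal H$ lies in their span. Lemmas 1 and 2 therefore give

$$\mathbb E\sup_{\mathbf v\in\mathcal H}Q(\mathbf v)^{2p}\le16^pN^2\cdot2e^{-p}\mu^p\le\rho\,t^{2p}.\tag{5}$$

The last step uses $2N^2e^{-p}\le\rho$ and, from (2), $16\mu\le\max\{\epsilon^2,\epsilon^4/256\}\le t^2$. By Markov's inequality, with probability at least $1-\rho$,

$$\sup_{\mathbf v\in\mathcal H}|Q(\mathbf v)|<t.\tag{6}$$

This implies (3). Indeed, if $r=\|\boldsymbol A\mathbf v\|/\|\mathbf v\|$ satisfies $|r-1|\ge\epsilon$, then $|Q(\mathbf v)|=|r-1|(r+1)\ge\epsilon\max\{1,\epsilon\}=t$. ∎

*Remark:* To recover (1), normalize the window as in [1], so that $\sum_n|h_n|^2=1$ and $\max_n|h_n|<1$. With $H(\omega)=\sum_n|h_n|^2e^{-j\omega n}$, the window constant is

$$\zeta_h=-\frac{1}{2N^2}\,\frac{d^2|H(\omega)|^2}{d\omega^2}\bigg|_{\omega=0}.$$

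This is the variance of $n/N$ under the weights $|h_n|^2$, so $0<\zeta_h\le1/4$. The logarithm in (1) is therefore at least $\frac12\log(4N)$ whenever $\epsilon\delta\le\sqrt N$. That range includes all $\epsilon,\delta\le1$, and any fixed $\epsilon,\delta$ once $N$ is large. (Some such convention is implicit in (1), whose logarithm vanishes at $\epsilon\delta=N/\zeta_h$.) Taking $\rho=N^{-c}$ for any fixed $c>0$ yields [1, Theorem 2], with failure probability at most $N^{-c}$.

### B. Tangent planes as limits

**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\rho$, inequality (3) holds both on $\mathcal H$ and for every nonzero $\mathbf v=g_1\mathbf x(\omega)+g_2\mathbf x'(\omega)$ with $g_1,g_2\in\mathbb C$ and $\omega\in\mathbb R$.*

*Proof:* Such a vector is the limit, as $s\to0$, of

$$(g_1-g_2/s)\,\mathbf x(\omega)+(g_2/s)\,\mathbf x(\omega+s),$$

which belongs to $\mathcal H$ for small $s\ne0$. Since $Q$ is continuous away from zero, (6) gives $|Q(\mathbf v)|\le\sup_{\mathcal H}|Q|<t$. As before, (3) follows. ∎

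This recovers [1, Theorem 3] with no further measurements.

**Consequence for the CRLB:** Following [1], compare observing $g\mathbf x(\omega)$ in noise $\mathcal{CN}(\mathbf 0,\sigma^2\mathbb I_N)$ with observing $g\boldsymbol A\mathbf x(\omega)$ in noise $\mathcal{CN}(\mathbf 0,(N\sigma^2/M)\mathbb I_M)$. Let $I^{all}$ and $I^A$ be the respective Fisher information matrices for $(\operatorname{Re}g,\operatorname{Im}g,\omega)$. For $\mathbf a\in\mathbb R^3$, put $\mathbf u=(a_1+ja_2)\mathbf x(\omega)+a_3g\,\mathbf x'(\omega)$. Then

$$\mathbf a^TI^{all}\mathbf a=\frac{2\|\mathbf u\|^2}{\sigma^2},\qquad\mathbf a^TI^A\mathbf a=\frac MN\cdot\frac{2\|\boldsymbol A\mathbf u\|^2}{\sigma^2}.$$

For $\epsilon<1$, the event of Theorem 2 thus gives, at all parameter values,

$$\frac MN(1-\epsilon)^2I^{all}\preceq I^A\preceq\frac MN(1+\epsilon)^2I^{all}.$$

## IV. Isometry for mixtures of sinusoids

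Tight measurement bounds for mixtures are left as a question in [1]. In our argument only the dimension count changes. This section is not needed for the preceding results.

**Theorem 3.** *Let $1\le K\le N$, $\epsilon>0$ and $0<\rho<1$, and suppose that*

$$M\ge1024\,\epsilon^{-2}p,\qquad p=\left\lceil2K\ln(4eN/K)+\ln(2/\rho)\right\rceil.$$

*Then, with probability at least $1-\rho$, inequality (3) holds for every nonzero $\mathbf v=\sum_{k=1}^Kg_k\mathbf x(\omega_k)$ with $g_k\in\mathbb C$ and $\omega_k\in\mathbb R$.*

*Proof:* Write $z_k=e^{j\omega_k}$, so that $v_n=h_n\sum_kg_kz_k^n$. A product of $p$ coordinates of $\mathbf v$ is a polynomial whose monomials $g^\alpha z^\beta$ satisfy $\sum_k\alpha_k=p$ and $\sum_k\beta_k\le pN$. It is invariant under permutations of the pairs $(g_k,z_k)$. It is therefore determined by its coefficients with $\beta_1\le\dots\le\beta_K$.

There are $\binom{p+K-1}{K-1}\le2^{p+K}$ choices of $\alpha$. To count the nondecreasing $\beta$, add $(1,2,\dots,K)$ to each. The result is a strictly increasing tuple of positive integers with sum at most $2pN$, because $K\le\min\{p,N\}$. Each such tuple has $K!$ rearrangements, and there are $\binom{2pN}{K}$ positive $K$-tuples with sum at most $2pN$. Hence there are at most $(2pN)^K/(K!)^2$ choices of $\beta$.

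Using $p^K/K!\le e^p$ and $K!\ge(K/e)^K$, we see that the products of $p$ coordinates span a space of polynomials of dimension

$$d\le2^p\,\frac{p^K}{K!}\,\frac{(4N)^K}{K!}\le(2e)^p\left(\frac{4eN}{K}\right)^K.$$

Let $f_1,\dots,f_d$ be a basis of this space. Then

$$(\mathbf v^H\boldsymbol B\mathbf v)^p=\sum_{a,b=1}^dC_{a,b}\,\overline{f_a(g,z)}\,f_b(g,z),$$

where the random variables $C_{a,b}$ do not depend on $(g,z)$. So all the $Q(\mathbf v)^p$ lie in a space of dimension at most $d^2\le32^p(4eN/K)^{2K}$.

With $t=\max\{\epsilon,\epsilon^2\}$, the hypothesis on $M$ gives $32\mu\le t^2$. By Lemmas 1 and 2,

$$\mathbb E\sup_{\mathbf v}Q(\mathbf v)^{2p}\le2(4eN/K)^{2K}e^{-p}\,t^{2p}\le\rho\,t^{2p}.$$

The proof now ends as it did after (5). ∎

*Remark:* For the rectangular window, $K\ge2$, fixed $\epsilon\le1/10$ and fixed $\rho$, the order $K\log(eN/K)$ is optimal. Restrict the frequencies to the DFT grid and the gains to real values, and stack the real and imaginary parts of the measurements. This gives a real $2M\times N$ matrix whose restricted isometry constant of order $K$ is below $1/3$. Every such matrix has $\Omega(K\log(eN/K))$ rows [10, Ch. 10].

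## V. Conclusions

The pairwise and tangent plane isometries of [1] follow from a fixed-vector moment bound, a count of the terms in (4), and the Cauchy–Schwarz inequality. The proof of Theorem 1 never approximates one signal by another, which is why frequency separation and the shape of the window play no role. A count that uses the symmetry among the sinusoids extends the argument to mixtures. We have not optimized the numerical constants, which are too large to predict the number of measurements needed in practice.
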